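# How Fast Must Interweaving Be? A Sharp Rate Bound, and Geometric Ergodicity of ASIS for Balanced Location Models With Monotone Tails

Claude

*Autonomous unpublished manuscript*

Yu and Meng (2011) bounded the convergence rate of a sampler that interweaves two data augmentation schemes by a product of three maximal correlations. This article replaces the product, under the same hypotheses, by the best possible function of the three correlations. It follows that interweaving always keeps at least three quarters of the speed of its faster parent, and that this fraction cannot be raised. A refinement of the bound is below one exactly when the sampler is $L^2$ geometrically ergodic, and it determines the worst integrated autocorrelation time within a factor of four. We use it to prove Yu and Meng's conjecture on the geometric ergodicity of the ancillarity–sufficiency interweaving strategy (ASIS) for two-level location models with known scales, equal group sizes, a flat or unimodal prior, and positive continuous unimodal densities. The parameter may have any dimension, provided that multivariate densities have elliptical or other smooth norm contours. No rate of tail decay is assumed, and both parent chains may be sub-geometric. Examples show that neither balance nor monotonicity of the tails can be dropped. We also obtain the sharp bound for augmentations with a common component.

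**Key Words:** Alternating projections; Centered parameterization; Data augmentation; Heavy tails; Maximal correlation; Non-centered parameterization; Spectral gap.

## 1. THREE WORST CASES NEED NOT HAPPEN AT ONCE

A posterior distribution $p(\theta|Y_{obs})$ can usually be simulated by more than one data augmentation (DA) algorithm (Tanner and Wong 1987). Given augmentations $Y_1$ and $Y_2$, the global interweaving strategy (GIS) of Yu and Meng (2011) passes through both in each iteration. Their Theorem 1 states that its geometric rate satisfies

$$r_{1\&2}\le \mathcal R_{1,2}\sqrt{r_1r_2}, \tag{1.1}$$

where $r_1,r_2$ are the rates of the two DA algorithms and $\mathcal R_{1,2}$ is the posterior maximal correlation of $Y_1$ and $Y_2$. Their Theorem 2 adjusts for a component shared by $Y_1$ and $Y_2$. They conjectured that, under mild conditions, interweaving a sufficient and an ancillary augmentation gives a geometrically ergodic chain however the two parents behave.

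Each factor in (1.1) is a separate worst case, and this loses information in two ways. The three correlations are cosines of angles that may not fit into one triangle. In addition, the function of $\theta$ that is slowest under $Y_1$ may be fast under $Y_2$. Accounting for the first effect yields the optimal bound in terms of $(r_1,r_2,\mathcal R_{1,2})$. Accounting for both yields a bound that detects every geometrically ergodic GIS.

Related spectral results concern sandwich algorithms, in which $(\theta,Y_1)$ and $(\theta,Y_2)$ have the same law (Hobert and Marchev 2008; Hobert and Román 2011; Khare and Hobert 2011). Since GIS is a product of three projections, (1.1) is also related to the angle bounds of Kayalar and Weinert (1988) and Deutsch and Hundal (1997). Badea, Grivaux, and Müller (2012) characterized when a product of projections converges geometrically, and the qualitative equivalence in our Theorem 1(c) is an instance of their dichotomy. For its counterparts in Gibbs sampling, see Chlebicka, Łatuszyński, and Miasojedow (2025) and Kwon, Jones, and Qin (2026). Our contribution on this side is quantitative, namely the exact worst-case rate and a two-sided estimate.

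For hierarchical models, the closest work is that of Papaspiliopoulos and Roberts (2008). They classified the centered and non-centered samplers for one scalar random effect and four symmetric families of errors, indicated an extension to several groups, and recommended mixing the two samplers. In every case in their table, at least one parent is geometrically ergodic, so (1.1) already applies. Our Theorem 2 needs no such parent and no parametric form for the tails.

Section 2 develops the main bound from a normal example. Section 3 applies it to the conjecture. Section 4 treats augmentations with a common component, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. DEFINING AND EXPLAINING THE SHARP BOUND

### 2.1 INTERWEAVING AND ITS RATE

We assume only that $(\theta,Y_1,Y_2)$ has a joint posterior distribution under which $\theta$ is not constant. Conditioning on $Y_{obs}$ is implicit throughout. One iteration of GIS is

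$$[Y_1|\theta^{(t)}]\longrightarrow[Y_2|Y_1]\longrightarrow[\theta^{(t+1)}|Y_2].$$

Let $P_0,P_1,P_2$ be the conditional expectations given $\theta,Y_1,Y_2$. They are orthogonal projections on the space of complex square-integrable variables with mean zero. On the range $\mathcal H$ of $P_0$, the forward operator of GIS is $\mathbf F=P_0P_1P_2$. Following Yu and Meng (2011), we define $r_{1\&2}$ as the spectral radius of $\mathbf F$, and call the chain *geometrically ergodic* if $r_{1\&2}<1$. The *speed* of a chain is one minus its rate. The maximal correlation of the two augmentations is $\mathcal R_{1,2}=\|P_1P_2\|$.

For $h\in\mathcal H$ with $\|h\|=1$, the number $\lambda_i(h)=\|P_ih\|^2$ is the fraction of missing information about $h$ under $Y_i$ (Liu 1994). The DA rates are $r_i=\sup_h\lambda_i(h)$ (Liu, Wong, and Kong 1994). We also write

$$\mathcal E(h)=\mathrm E[\mathrm V(h|Y_1)]+\mathrm E[\mathrm V(h|Y_2)],\qquad \gamma=\inf_{h\in\mathcal H,\ \|h\|=1}\mathcal E(h).$$

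Separating real and imaginary parts shows that real $h$ suffice in the infimum. For a geometrically ergodic GIS, its worst integrated autocorrelation time at stationarity is

$$\tau=\sup_{h\ \mathrm{real}}\ \sum_{t\ge0}\operatorname{corr}\{h(\theta^{(0)}),h(\theta^{(t)})\}.$$

### 2.2 A NORMAL TOY MODEL

Let $\theta,Y_1,Y_2$ be jointly normal standardized scalars with correlations $\cos\beta_1,\cos\beta_2,\cos\beta_3$, where $\beta_k\in[0,\pi/2]$. Three successive regressions give

$$\mathbf F\theta=(\cos\beta_1\cos\beta_2\cos\beta_3)\,\theta. \tag{2.1}$$

The $\beta_k$ are the sides of a spherical triangle. Such a model therefore exists exactly when each $\beta_k$ is at most the sum of the other two.

How large can the coefficient in (2.1) be if the correlations may not exceed $a,b,c\in[0,1]$? Arrange $\arccos a$, $\arccos b$, and $\arccos c$ as $\alpha_1\le\alpha_2\le\alpha_3$, and put $\beta=\max\{\alpha_2,\alpha_3/2\}$. Lemma 1 in Appendix A shows that the answer is

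$$\Phi(a,b,c)=\begin{cases}abc,&\alpha_3\le\alpha_1+\alpha_2,\\ \cos(\alpha_3-\beta)\cos\beta\cos\alpha_3,&\alpha_3>\alpha_1+\alpha_2.\end{cases} \tag{2.2}$$

Thus $\Phi$ is symmetric, continuous, and nondecreasing in each argument. It satisfies $\Phi\le abc$, with strict inequality exactly when $\alpha_1+\alpha_2<\alpha_3<\pi/2$.

### 2.3 THE MAIN RESULT

The toy model turns out to contain the worst case of the general problem. Define

$$\mathcal B=\sup_{h\in\mathcal H,\ \|h\|=1}\Phi\Big(\sqrt{\lambda_1(h)},\sqrt{\lambda_2(h)},\mathcal R_{1,2}\Big),$$

in which the same function $h$ is used for both augmentations.

**Theorem 1.** *Let $Y_1$ and $Y_2$ be any two augmentation schemes having a joint posterior distribution with $\theta$.*

*(a) The rate of GIS satisfies*

$$r_{1\&2}\le\mathcal B\le\Phi\big(\sqrt{r_1},\sqrt{r_2},\mathcal R_{1,2}\big)\le\mathcal R_{1,2}\sqrt{r_1r_2}. \tag{2.3}$$

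*(b) Every value of $(r_1,r_2,\mathcal R_{1,2})$ in $[0,1]^3$ occurs in a jointly normal, possibly singular, model for which $r_{1\&2}=\Phi(\sqrt{r_1},\sqrt{r_2},\mathcal R_{1,2})$.*

*(c) The conditions $r_{1\&2}<1$, $\mathcal B<1$, and $\gamma>0$ are equivalent. When they hold,*

$$\frac1{4(1-\mathcal B)}\le\tau\le\frac1{1-\mathcal B}. \tag{2.4}$$

### 2.4 WHAT HAS BEEN GAINED?

By (b), no bound that uses only the three quantities in (1.1) can improve on $\Phi$. In the common situation $\mathcal R_{1,2}=1$, the gain over (1.1) is strict whenever $r_1$ and $r_2$ are positive and unequal.

**Corollary 1.** *With $r_*=\min\{r_1,r_2\}$,*

$$r_{1\&2}\le\frac{r_*+\sqrt{r_*}}2\qquad\text{and}\qquad 1-r_{1\&2}\ge\frac34(1-r_*).$$

*The first bound is attained for every $r_*$, and the constant $3/4$ is the largest possible.*

Indeed, $\Phi(a,1,1)=a(1+a)/2$, and the ratio $\{1-\Phi(a,1,1)\}/(1-a^2)=(2+a)/(2+2a)$ decreases to $3/4$ as $a\uparrow1$. The corresponding constant from (1.1) is $1/2$. By symmetry, when both parents are sub-geometric, the bound $\mathcal R_{1,2}$ improves to $\mathcal R_{1,2}(1+\mathcal R_{1,2})/2$.

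The gain from $\mathcal B$ can be much larger. Example 1 below has $r_1=r_2=\mathcal R_{1,2}=1$, so that (1.1) says nothing, and yet $\mathcal B<1$.

## 3. ASIS FOR TWO-LEVEL LOCATION MODELS

### 3.1 THE MODEL AND ITS GEOMETRIC ERGODICITY

Consider observations in $\mathbf R^d$ that follow

$$Y_{obs,ik}=X_i+E_{ik},\qquad X_i=\theta-Z_i,\qquad k=1,\dots,J_i,\quad i=1,\dots,n, \tag{3.1}$$

where the errors $E_{ik}$ and the effects $Z_i$ are independent and have known densities. Then $X=(X_1,\dots,X_n)$ is a sufficient augmentation and $Z=(Z_1,\dots,Z_n)$ is an ancillary one. ASIS is GIS with $Y_1=X$ and $Y_2=Z$.

Let $f_i(x)$ be the likelihood of group $i$ at $X_i=x$, let $g_i$ be the density of $Z_i$, and let $p_0$ be the prior. The posterior density of $(\theta,X)$ is

$$w(\theta,\mathbf x)\propto p_0(\theta)\prod_{i=1}^nf_i(x_i)\,g_i(\theta-x_i). \tag{3.2}$$

**Theorem 2.** *Let $n,d\ge1$. Suppose that, for some constants $C,\Delta>0$, the following hold.*

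*C1. The prior is positive and continuous, and $p_0(\theta)\le Cp_0(s\theta)$ for all $\theta$ and $0\le s\le1$.*

*C2. Each $f_i$ and $g_i$ is positive, continuous, and integrable.*

*C3. There are norms $N_f$ and $N_g$, continuously differentiable away from zero, such that for all $i,j$,*

$$\begin{aligned}f_i(u)&\le Cf_j(v)&&\text{whenever }N_f(v)\le N_f(u)-\Delta,\\ g_i(u)&\le Cg_j(v)&&\text{whenever }N_g(v)\le N_g(u)-\Delta.\end{aligned}$$

*When $d=1$, these inequalities are required only for $uv\ge0$.*

*Then ASIS for (3.2) is geometrically ergodic.*

For $i=j$, Condition C3 asks that the tails be roughly monotone. For $i\ne j$, it asks that the groups be balanced, up to shifts and constant factors. It never compares an $f$ with a $g$, although that comparison is what governs the parents in the work of Papaspiliopoulos and Roberts (2008).

**Corollary 2.** *In (3.1), let the group sizes be equal. Let the errors share one positive continuous density and the effects share another. Suppose either that $d=1$ and both densities are unimodal, or that each is a nonincreasing function of a norm that is continuously differentiable away from zero. Let the prior be flat, or positive, continuous, and nonincreasing along rays from its mode. Then ASIS is geometrically ergodic for every dataset.*

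To check the conditions, place the origin at the prior mode. In the norm case, take $\Delta>2\max_{i,k}N_f(Y_{obs,ik})$ and compare the factors of $f_i(u)$ and $f_j(v)$ one by one. In the scalar case the same comparison works for large $\Delta$ and $|v|$, while bounded $v$ is covered by positivity and boundedness. The $g_i$ are treated in the same way.

The corollary covers any pairing of multivariate normal, Student, and exponential power laws, with unrelated scatter matrices. It also covers tails that switch between light and heavy infinitely often.

The idea of the proof is as follows. When $\theta$ is remote, balance gives all groups a fair chance to explain the discrepancy in the same way. If they all attribute it to the effects, the sufficient step can shrink $\theta$ by a fixed factor. If they all attribute it to the errors, the ancillary step can. Where the posterior falls steeply, this shrinkage is enough. Where it does not, $X$ or $Z$ is bounded with a fair probability, and a direct return to the center is possible.

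### 3.2 THREE EXAMPLES

In these examples $d=1$ and the prior is flat. The claims are verified in Appendix C.

**Example 1 (both parents fail).** Let $n\ge2$, $f_i=f$, and $g_i(u)=f(-u)$. Here $f$ is a positive continuous unimodal density of exact order $u^{-2}$ at $+\infty$ and $u^{-4}$ at $-\infty$. Then $r_1=r_2=\mathcal R_{1,2}=1$, but $r_{1\&2}<1$ by Theorem 2.

**Example 2 (balance cannot be dropped).** Take three groups with Cauchy errors and $t_3$ effects. With group sizes $(1,1,1)$ or $(3,3,3)$, Corollary 2 applies. With group sizes $(3,1,1)$, we have $r_{1\&2}=1$.

**Example 3 (monotonicity cannot be dropped).** Let $t_k=k!$, and let $b_k$ be the symmetric tent function of height one on $I_k=[t_k,3t_k/2]$. Take $n=2$, with $f_1,f_2,g_1,g_2$ all proportional to

$$f(u)=e^{-|u|}+\sum_{k\ge2}t_k^{-2}b_k(u).$$

Conditions C1 and C2 hold and the groups are identical, but $r_{1\&2}=1$.

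## 4. SHARP ROBUSTNESS WITH A COMMON COMPONENT

In (3.1), the contrasts $X_i-X_j$ are functions of both augmentations, which forces $\mathcal R_{1,2}=1$ when $n\ge2$. To handle such overlap in general, let $\mathcal N$ be any sub-$\sigma$-algebra of $\sigma(Y_1)\cap\sigma(Y_2)$.

The maximal partial correlation $\mathcal R_{\mathcal N}(U,V)$ of Yu and Meng (2011) is the supremum of the correlations between a function of $U$ and a function of $V$, after their conditional means given $\mathcal N$ have been subtracted. It is zero if there is no pair of nonzero residuals. Let $r_0$ be the squared maximal correlation of $\theta$ and $\mathcal N$, and write $\rho_i=\mathcal R_{\mathcal N}(\theta,Y_i)$ and $\rho_{12}=\mathcal R_{\mathcal N}(Y_1,Y_2)$. With $\mathcal N$ the whole intersection, their Theorem 2 reads

$$r_{1\&2}\le r_0+(1-r_0)\rho_1\rho_2\rho_{12}. \tag{4.1}$$

They left open how (1.1) and (4.1) compare. The next bound is at least as strong as both. We exclude $r_0=1$, because then $\gamma=0$ and $r_{1\&2}=1$.

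**Theorem 3.** *Suppose $r_0<1$, and let $a_i(s)=\min\{\rho_i,\sqrt{(r_i-s)/(1-s)}\}$. Then*

$$r_{1\&2}\le\max_{0\le s\le r_0}\Big\{s+(1-s)\,\Phi\big(a_1(s),a_2(s),\rho_{12}\big)\Big\}. \tag{4.2}$$

*The right side is the largest rate attained by any $(\theta,Y_1,Y_2,\mathcal N)$ with the same values of $(r_0,r_1,r_2,\rho_1,\rho_2,\rho_{12})$. It exceeds neither the right side of (4.1) nor $\Phi(\sqrt{r_1},\sqrt{r_2},\mathcal R_{1,2})$.*

The variable $s$ is the share of the variance of $h(\theta)$ explained by the common component. The step from $Y_1$ to $Y_2$ leaves this share untouched, and the triangle constraint acts on the remainder.

## 5. LIMITATIONS AND OPEN PROBLEMS

Theorems 1 and 3 are sharp over all pairs of augmentations. Particular classes of ancillary–sufficient pairs may admit smaller bounds. The two-sided estimate (2.4) concerns $\tau$ rather than $r_{1\&2}$, and we do not claim that its factor of four is optimal.

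Theorem 2 settles the conjecture of Yu and Meng for one class of models, and Examples 2 and 3 show that positivity and continuity alone would not be enough. The theorem is qualitative, since its constants depend on $n$, $d$, the densities, and the data. It assumes exact conditional draws and does not cover unknown scales, covariates, or deeper hierarchies. It would be useful to know what replaces balance in those settings, and when the speed stays bounded away from zero as $n$ grows.

## APPENDIX A: PROOFS FOR SECTIONS 2 AND 4

### A.1 THE TRIANGLE LEMMA

**Lemma 1.** *(i) $\Phi(a,b,c)$ is the maximum of $\prod_k\cos\beta_k$ over all $\beta_k\in[\alpha_k,\pi/2]$ that satisfy the three triangle inequalities.*

*(ii) Let $u$ be a unit vector with $\|P_1u\|\le a$, $\|P_2u\|\le b$, and $|\langle P_2u,P_1u\rangle|\le c\|P_1u\|\|P_2u\|$. Then $|\langle P_2u,P_1u\rangle|\le\Phi(a,b,c)$.*

*Proof.* (i) The case $\alpha_3\le\alpha_1+\alpha_2$ is immediate. Otherwise $(\alpha_3-\beta,\beta,\alpha_3)$ is feasible, and every feasible triple has $\beta_1+\beta_2\ge\alpha_3>\alpha_1+\alpha_2$. Lower $\beta_3$ to $\alpha_3$, and lower $\beta_1,\beta_2$ toward $\alpha_1,\alpha_2$ until their sum is $\alpha_3$. The product does not decrease. Now

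$$2\cos\beta_1\cos\beta_2=\cos\alpha_3+\cos(2\beta_2-\alpha_3),$$

which is largest over $\beta_2\in[\alpha_2,\alpha_3]$ at $\beta_2=\beta$.

(ii) We may assume $P_iu\ne0$. With $u_i=P_iu/\|P_iu\|$,

$$|\langle P_2u,P_1u\rangle|=|\langle u,u_1\rangle|\,|\langle u,u_2\rangle|\,|\langle u_1,u_2\rangle|,$$

and the factors are at most $a,b,c$. The angle $\arccos|\langle\cdot,\cdot\rangle|$ between unit vectors obeys the triangle inequality. To see this, multiply the two outer vectors by phases that make their inner products with the middle one nonnegative, and apply the triangle inequality on the real sphere. Part (i) now applies. ∎

Cyclic products of inner products are known as Bargmann invariants; see Zhang, Xie, and Li (2024) for their unconstrained range.

### A.2 PROOF OF THEOREM 1

(a) For a unit vector $h\in\mathcal H$, Lemma 1(ii) gives

$$|\langle\mathbf Fh,h\rangle|=|\langle P_2h,P_1h\rangle|\le\mathcal B. \tag{A.1}$$

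The spectrum of a bounded operator lies in the closure of its numerical range, so $r_{1\&2}\le\mathcal B$. The other inequalities follow from the monotonicity of $\Phi$ and from $\Phi\le abc$.

(b) We use two classical facts. The maximal correlation of a bivariate normal pair is the absolute value of its correlation (Gebelein 1941). When independent pairs are concatenated, the resulting maximal correlation is the largest of the individual ones (Witsenhausen 1975).

Let $(a,b,c)=(\sqrt{r_1},\sqrt{r_2},\mathcal R_{1,2})$, and concatenate four independent toy models. List the correlations in the order $(\theta,Y_1)$, $(\theta,Y_2)$, $(Y_1,Y_2)$. Three of the models have correlations $(a,0,0)$, $(0,b,0)$, and $(0,0,c)$. The fourth has correlations at most $a,b,c$ with product $\Phi(a,b,c)$, as Lemma 1(i) permits. The maximal correlations are then exactly $a,b,c$, and by (2.1) $\Phi(a,b,c)$ is an eigenvalue of $\mathbf F$.

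(c) For unit $h$ we have $\sqrt{\lambda_1(h)\lambda_2(h)}\le1-\mathcal E(h)/2$. Hence

$$\mathcal B\le1-\gamma/2, \tag{A.2}$$

so $\gamma>0$ implies $\mathcal B<1$, which implies $r_{1\&2}<1$. Conversely, put $Q_i=I-P_i$. Since $h-\mathbf Fh=P_0Q_1h+P_0P_1Q_2h$, we have $\|h-\mathbf Fh\|^2\le2\mathcal E(h)$. If $\gamma=0$, then $1$ is in the spectrum of $\mathbf F$.

Now suppose the three conditions hold. For a real unit vector $g\in\mathcal H$, the sum of autocorrelations is $\tau(g)=\langle g,h\rangle$, where $h=(I-\mathbf F)^{-1}g$. By (A.1), $(1-\mathcal B)\|h\|^2\le\langle g,h\rangle\le\|h\|$. This gives the upper bound in (2.4).

For the lower bound, let $u=Q_1h$ and $v=Q_2h$. For real $k\in\mathcal H$,

$$\langle g,k\rangle=\langle h,k\rangle-\langle P_2h,P_1k\rangle=\langle u-v,Q_1k\rangle+\langle v,Q_2k\rangle.$$

Taking $k=h$ gives $2\tau(g)=\|u\|^2+\|v\|^2+\|u-v\|^2$. Taking $k=g$ and applying the Cauchy–Schwarz inequality gives

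$$1\le(\|u-v\|^2+\|v\|^2)\,\mathcal E(g)\le2\tau(g)\,\mathcal E(g).$$

Thus $\tau\ge1/(2\gamma)$, and (A.2) completes the proof. ∎

### A.3 PROOF OF THEOREM 3

*The bound.* Let $P_{\mathcal N}$ be the conditional expectation given $\mathcal N$. For a unit $h\in\mathcal H$, put $s=\|P_{\mathcal N}h\|^2\le r_0$ and $u=(h-P_{\mathcal N}h)/\sqrt{1-s}$. The decomposition $P_ih=P_{\mathcal N}h+\sqrt{1-s}\,P_iu$ is orthogonal. Therefore

$$\langle\mathbf Fh,h\rangle=s+(1-s)\langle P_2u,P_1u\rangle,\qquad\|P_iu\|^2=\frac{\lambda_i(h)-s}{1-s}.$$

The vectors $u,P_1u,P_2u$ are residuals, given $\mathcal N$, of functions of $\theta,Y_1,Y_2$. Hence Lemma 1(ii) applies with $(a_1(s),a_2(s),\rho_{12})$, and (4.2) follows from the numerical range as before.

*Attainment.* Let $s$ attain the maximum in (4.2). Choose standardized jointly normal $U_0,U_1,U_2$ with

$$c_i=\operatorname{corr}(U_0,U_i)\in[0,a_i(s)],\qquad c_{12}=\operatorname{corr}(U_1,U_2)\in[0,\rho_{12}],$$

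such that $c_1c_2c_{12}=\Phi(a_1(s),a_2(s),\rho_{12})$. For an independent $W\sim N(0,s)$, define

$$\theta'=W+\sqrt{1-s}\,U_0,\qquad Y_i'=(W,U_i),\qquad\mathcal N'=\sigma(W).$$

Adjoin this block independently to the given model. In the enlarged model, $\theta'$ is an eigenfunction of GIS with eigenvalue $s+(1-s)c_1c_2c_{12}$, which is the right side of (4.2). None of the six quantities decreases, because functions of the original variables remain available. We check that none increases. For this purpose we include the constants in all function spaces, so that the enlarged operators are tensor products.

Let $K_0=P_0P_{\mathcal N}$ and $K_i=P_0P_i$ act on functions of the parameter. In the new block they multiply the $k$th Hermite polynomial by $s^k$ and $\{c_i^2+(1-c_i^2)s\}^k$. Since $s\le r_0$ and $c_i^2+(1-c_i^2)s\le r_i$, the values $r_0,r_1,r_2$ are unchanged.

Next, $\mathcal R^2_{\mathcal N}(\theta,Y_i)\le\alpha$ is equivalent to the operator inequality $K_i\le\alpha I+(1-\alpha)K_0$. With $\alpha=\rho_i^2$, this holds in the new block by the convexity of $x\mapsto x^k$. It passes to the tensor product because the operators are positive semidefinite and, for $x,y\in[0,1]$,

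$$\{\alpha+(1-\alpha)x\}\{\alpha+(1-\alpha)y\}\le\alpha+(1-\alpha)xy.$$

Finally, $P_1P_2=P_{\mathcal N}+T$, where $T=(I-P_{\mathcal N})P_1P_2(I-P_{\mathcal N})$ has norm $\rho_{12}$. Its analogue $T'$ in the new block has norm $c_{12}$. Its analogue in the enlarged model is the orthogonal sum of $T\otimes P_{\mathcal N'}$, $P_{\mathcal N}\otimes T'$, and $T\otimes T'$, which has norm $\rho_{12}$.

*Comparisons.* The comparison with (4.1) follows from $\Phi\le abc$. The enlargement also preserves $\mathcal R_{1,2}$. It equals $1$ in both models if $\mathcal N$ is nontrivial. Otherwise $s=0$, and it equals $\rho_{12}$ in both. Theorem 1(a), applied to the enlarged model, gives the other comparison. ∎

## APPENDIX B: PROOF OF THEOREM 2

By Theorem 1(c), it suffices to bound $\mathrm V(h)$ by a constant multiple of $\mathcal E(h)$ for all real square-integrable $h(\theta)$. The argument combines comparison along paths, in the spirit of Diaconis and Stroock (1991), with the familiar single-big-jump principle for heavy-tailed convolutions.

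### B.1 NOTATION

We write $\lesssim$ for inequality up to a constant that depends only on the model and the data. Let $|\cdot|$ be the Euclidean norm, and set

$$t=|\theta|,\qquad e=\theta/t,\qquad z=\theta-x,\qquad m(x)=\min\{|x|,|z|\},$$

$$q_i(\theta,x)=f_i(x)g_i(z),\qquad\ell_i(\theta)=\int q_i(\theta,x)\,dx.$$

Taking $v=0$ in C3 shows that $f_i$ and $g_i$ are bounded, and C1 shows that $p_0$ is bounded. Hence the posterior is proper, and $\theta$, $X$, and $Z$ have bounded marginal densities. Moreover, for each fixed $R$,

$$f_i(u)\lesssim f_j(v)\quad\text{and}\quad g_i(u)\lesssim g_j(v)\qquad\text{for all }u\text{ and all }|v|\le R. \tag{B.1}$$

Absorb the normalizing constant into $p_0$, so that $\theta$ has density $\pi=p_0\prod_i\ell_i$. Let $\tilde w$ be the density of $(\theta,Z)$. The problem is symmetric under exchanging $(f,X,w)$ with $(g,Z,\tilde w)$, and "by symmetry" will refer to this exchange.

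Rescale the norms and enlarge $\Delta$ so that $|u|\le N(u)\le\kappa|u|$ for $N=N_f,N_g$. Then $1\le|\nabla N|\le\kappa$ and $\nabla N(u)\cdot u=N(u)$. The unit normals $\nu=\nabla N/|\nabla N|$, denoted $\nu_f$ and $\nu_g$, thus satisfy $\nu(u)\cdot u\ge|u|/\kappa$.

The gradients are homogeneous of degree zero and uniformly continuous on the unit sphere. So for each $\epsilon>0$ there is $\delta\in(0,1/2)$ such that, for unit vectors $v$,

$$\nabla N(u)\cdot v\ge2\epsilon\quad\Longrightarrow\quad N(u-sv)\le N(u)-\epsilon s\quad\text{for }0\le s\le\delta|u|. \tag{B.2}$$

Define the set of nearly aligned decompositions $\theta=x+z$ by

$$\Gamma=\{x\ne0,\theta:\ |\nu_f(x)-\nu_g(z)|\le1/(2\kappa)\}.$$

On $\Gamma$ we have $\nu_f(x)\cdot\theta\ge|x|/\kappa+|z|/(2\kappa)$, and similarly for $\nu_g(z)$. Hence

$$\nu_f(x)\cdot e\ge1/(2\kappa)\quad\text{and}\quad\nu_g(z)\cdot e\ge1/(2\kappa)\qquad(x\in\Gamma). \tag{B.3}$$

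### B.2 ALIGNED DECOMPOSITIONS CARRY A FIXED SHARE OF THE MASS

**Lemma 2.** *For all large $t$ and all $i$, $\int_\Gamma q_i(\theta,x)\,dx\gtrsim\ell_i(\theta)$.*

*Proof.* Fix $B>0$, to be chosen below, and let

$$\Omega_g=\{x:N_g(z)\ge N_g(\theta)-B\},\qquad\Omega_f=\{x:N_f(x)\ge N_f(\theta)-B\}.$$

Choose a unit vector $u$ with $\nu_f(u)=\nu_g(\theta)$. One is obtained by maximizing the linear functional $\nu_g(\theta)$ over the unit ball of $N_f$ and rescaling. Let $D$ be the unit ball centered at $Ru$. If $R$ is a large constant and $t$ is large, uniform continuity of the normals gives $D\subset\Gamma$. Since $\nabla N_g(\theta)\cdot u\ge1/\kappa$, (B.2) also gives

$$N_g(\theta-y)\le N_g(\theta)-R/(2\kappa)+\kappa\le N_g(\theta)-B-\Delta\qquad(y\in D).$$

For $x\in\Omega_g$ and $y\in D$, Conditions C3 and C2 yield $g_i(z)\lesssim g_i(\theta-y)\lesssim q_i(\theta,y)$. Integrating against $f_i(x)$ and averaging over $D$, we obtain $\int_{\Omega_g}q_i\lesssim\int_\Gamma q_i$. By symmetry the same holds for $\Omega_f$.

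If $d=1$ and, say, $\theta>0$, then $\Gamma=(0,\theta)$. Its complement is $\{z\ge\theta\}\cup\{x\ge\theta\}$. On these two sets the preceding argument compares only points of equal sign, which proves the lemma.

Let $d\ge2$, take $x\notin\Gamma\cup\Omega_f\cup\Omega_g$, and write $m=m(x)$. Then $m\ge B/\kappa$, and $N_f(x),N_g(z)\le\kappa t$. Let $v$ be the unit vector along $\nu_f(x)-\nu_g(z)$. It satisfies

$$\nu_f(x)\cdot v=-\nu_g(z)\cdot v=\tfrac12|\nu_f(x)-\nu_g(z)|\ge1/(4\kappa).$$

Apply (B.2) with $\epsilon=1/(8\kappa)$, and put $x'=x-\delta mv$. Then

$$\xi=N_f(x')\le N_f(x)-\epsilon\delta m,\qquad\zeta=N_g(\theta-x')\le N_g(z)-\epsilon\delta m,$$

and $\xi,\zeta\in[m/2,\kappa t]$.

Let $x^*$ minimize $\max\{N_f(y)/\xi,\ N_g(\theta-y)/\zeta\}$ over $y$, with minimum $\sigma\in(0,1]$. The two ratios are equal at $x^*$, since otherwise a small move would lower the larger one. Also $\nu_f(x^*)=\nu_g(\theta-x^*)$, since otherwise the move just described would lower both. From $t\le\sigma(\xi+\zeta)$ we get $\sigma\ge1/(2\kappa)$, and so $m(x^*)\ge m/(4\kappa^2)$.

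Consequently there is $\eta>0$, depending only on the norms, such that every $y$ within distance $\eta m$ of $x^*$ lies in $\Gamma$ and satisfies

$$N_f(y)\le N_f(x)-\eta m,\qquad N_g(\theta-y)\le N_g(z)-\eta m,\qquad\eta m\le m(y)\le\kappa m.$$

Choose $B=\kappa\Delta/\eta$, so that $\eta m\ge\Delta$. Applying C3 and averaging over these $y$ gives

$$q_i(\theta,x)\lesssim m(x)^{-d}\int_\Gamma1\{\eta m(x)\le m(y)\le\kappa m(x)\}\,q_i(\theta,y)\,dy.$$

For fixed $y$, the indicator confines $x$ to two balls of radius $m(y)/\eta$ and forces $m(x)\ge m(y)/\kappa$. The integral of $m(x)^{-d}$ over such $x$ is therefore bounded by a constant. By Tonelli's theorem, the remaining region also has mass $\lesssim\int_\Gamma q_i$. ∎

### B.3 SHRINKING THE PARAMETER

Fix $h$. Let $\psi_1(X)=\mathrm E[h|X]$ and $\psi_2(Z)=\mathrm E[h|Z]$, and define

$$\varepsilon(\theta)=\int\{h(\theta)-\psi_1(\mathbf u)\}^2w(\theta,\mathbf u)\,d\mathbf u+\int\{h(\theta)-\psi_2(\mathbf u)\}^2\tilde w(\theta,\mathbf u)\,d\mathbf u.$$

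Then $\int\varepsilon=\mathcal E(h)$. Let $M(\theta,\theta')$ be the larger of the overlap $\int\min\{w(\theta,\mathbf u),w(\theta',\mathbf u)\}\,d\mathbf u$ and its analogue for $\tilde w$. Adding and subtracting $\psi_1$ or $\psi_2$ under the integral shows that

$$M(\theta,\theta')\{h(\theta)-h(\theta')\}^2\le2\varepsilon(\theta)+2\varepsilon(\theta'). \tag{B.4}$$

Clearly also $M(\theta,\theta')\le\pi(\theta')$.

**Lemma 3.** *There is $\mu\in(0,1/(4\kappa)]$ such that, for all large $T$,*

$$\int_{|\theta|\ge T}\{h(\theta)-h(\mu\theta)\}^2\pi(\theta)\,d\theta\lesssim\mathcal E(h).$$

*Proof.* Take $\delta$ from (B.2) with $\epsilon=1/(4\kappa)$, and let $s=4\kappa\Delta$. For $x\in\Gamma$ and all $i,j$,

$$g_i(z)\lesssim g_j(z-s'e)\quad\text{if }s'\in\{s,2s\},\ \text{ or if }|z|\ge t/2\text{ and }s\le s'\le\delta t/2. \tag{B.5}$$

When $s'\le\delta|z|$, this follows from (B.2), (B.3), and C3, and for $d=1$ the two points have the same sign. Otherwise $s'\le2s$ and $|z|\le2s/\delta$, so (B.1) applies. By symmetry, (B.5) also holds for $f$ and $x$.

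Put $\theta_1=\theta-2se$ and $\omega=1-\delta/2$, and let $t$ be large. By C1 and (B.5), $w(\theta_1,\mathbf x)\gtrsim w(\theta,\mathbf x)$ on $\Gamma^n$. Lemma 2 then gives $M(\theta,\theta_1)\gtrsim\pi(\theta)$.

Let $i$ maximize $\ell_i(\theta)$. Every $x$ has $|z|\ge t/2$ or $|x|\ge t/2$. By Lemma 2 and symmetry, we may suppose that $A=\Gamma\cap\{|z|\ge t/2\}$ satisfies $\int_Aq_i\gtrsim\ell_i(\theta)$. For $x\in A$ and every $j$, (B.5) gives

$$\begin{aligned}q_j(\theta_1,x-se)&=f_j(x-se)\,g_j(z-se)\gtrsim q_i(\theta,x),\\ q_j(\omega\theta,x-se)&=f_j(x-se)\,g_j\big(z-(\delta t/2-s)e\big)\gtrsim q_i(\theta,x).\end{aligned}$$

Integrating over $(A-se)^n$ and using C1, we obtain

$$M(\theta_1,\omega\theta)\gtrsim p_0(\theta)\,\ell_i(\theta)^n\ge\pi(\theta).$$

It follows that $\pi(\theta)\lesssim\pi(\omega\theta)$ and, by (B.4),

$$\pi(\theta)\{h(\theta)-h(\omega\theta)\}^2\lesssim\varepsilon(\theta)+\varepsilon(\theta_1)+\varepsilon(\omega\theta).$$

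For $t\ge4s$, the map $\theta\mapsto\theta_1$ is injective with Jacobian at least $2^{1-d}$. Integration proves the asserted inequality with $\omega$ in place of $\mu$. Now choose $k$ with $\mu=\omega^k\le1/(4\kappa)$, and telescope along $\theta,\omega\theta,\dots,\omega^k\theta$, using $\pi(\theta)\lesssim\pi(\omega^l\theta)$ for $l\le k$. ∎

### B.4 A SLOWLY FALLING POSTERIOR PERMITS A DIRECT RETURN

**Lemma 4.** *There is a compact set $K\subset\mathbf R^{nd}$ of positive volume such that, if $t$ is large and $\pi(\theta)>\mu^d\pi(\mu\theta)/4$, then*

$$\int_K\{w(\theta,\mathbf u)+\tilde w(\theta,\mathbf u)\}\,d\mathbf u\gtrsim\pi(\theta).$$

*Proof.* Let $H=\min_j\ell_j(\mu\theta)$, and let $i$ maximize $\ell_i(\theta)$. The hypothesis and C1 give $\ell_i(\theta)\gtrsim H$.

Suppose $z\cdot e\ge t/2$. For $|y|\le1$ and large $t$, we have $N_g(\mu\theta-y)\le t/4+\kappa\le N_g(z)-\Delta$. Hence $g_i(z)\lesssim g_j(\mu\theta-y)$ for every $j$. Integrating against $f_j(y)$ over the unit ball gives $g_i(z)\lesssim H$. If instead $x\cdot e\ge t/2$, then $f_i(x)\lesssim H$ by symmetry. One of these cases always occurs, so

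$$\int_{m(x)>L}q_i(\theta,x)\,dx\lesssim\ell_i(\theta)\int_{|u|>L}\{f_i(u)+g_i(u)\}\,du,$$

with a constant free of $L$. Fix $L$ so large that the left side is at most $\ell_i(\theta)/2$.

By symmetry, we may suppose that $\{|x|\le L\}$ contributes at least a quarter of $\ell_i(\theta)$. Then $g_i(\theta-x_0)\gtrsim\ell_i(\theta)$ for some $|x_0|\le L$. Let $R=\kappa(L+1)+\Delta$. For $|y-Re|\le1$ and large $t$,

$$N_g(\theta-y)\le N_g(\theta)-R+\kappa\le N_g(\theta-x_0)-\Delta.$$

For $d=1$, this comparison and the earlier ones involve points of equal sign. Thus C2 and C3 give $q_j(\theta,y)\gtrsim\ell_i(\theta)\ge\ell_j(\theta)$ for every $j$. Integrating over $y$ and multiplying over $j$ proves the lemma with $K=\{\mathbf u:\max_j|u_j|\le R+1\}$. ∎

### B.5 COMPLETING THE PROOF

Fix $T$ large enough for Lemmas 3 and 4. Let

$$U=\{|\theta|<T\},\qquad S=\{|\theta|\ge T:\ \pi(\theta)\le\mu^d\pi(\mu\theta)/4\}.$$

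Adding a constant to $h$ changes neither $\mathrm V(h)$ nor $\mathcal E(h)$, so assume $\int_Uh\,d\theta=0$. Both $w$ and $\tilde w$ are bounded below on $U\times K$. For $k=1,2$, therefore,

$$\mathcal E(h)\gtrsim\int_U\int_K\{h(\theta)-\psi_k(\mathbf u)\}^2\,d\mathbf u\,d\theta=|K|\int_Uh^2+|U|\int_K\psi_k^2. \tag{B.6}$$

In particular, $\int_Uh^2\pi\lesssim\mathcal E(h)$.

For $\theta\notin U\cup S$, Lemma 4 gives

$$h(\theta)^2\pi(\theta)\lesssim\varepsilon(\theta)+\int_K\{\psi_1(\mathbf u)^2w(\theta,\mathbf u)+\psi_2(\mathbf u)^2\tilde w(\theta,\mathbf u)\}\,d\mathbf u.$$

The marginal densities of $X$ and $Z$ are bounded. By (B.6), the right side thus has integral $\lesssim\mathcal E(h)$.

Finally, the definition of $S$ gives

$$\int_Sh^2\pi\le2\int_S\{h(\theta)-h(\mu\theta)\}^2\pi(\theta)\,d\theta+\frac{\mu^d}2\int h(\mu\theta)^2\pi(\mu\theta)\,d\theta.$$

The first term is $\lesssim\mathcal E(h)$ by Lemma 3, and the second equals $\frac12\int h^2\pi$. Add the three regions and move this finite term to the left. The result is $\mathrm V(h)\le\int h^2\pi\lesssim\mathcal E(h)$. Hence $\gamma>0$, and Theorem 2 follows. ∎

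## APPENDIX C: VERIFICATION OF THE EXAMPLES

For a set $A$, the quantity $\mathrm E[\mathrm V(1_A(\theta)|Y_i)]$ is the stationary probability that DA chain $i$ starts in $A$ and leaves it in one step. Suppose that $\pi$ has the exact order of a power at $+\infty$, and that the increments of chain $i$ from $\theta\ge0$ form a tight family. For $A=[t,2t]$, this probability is then $o(\pi(A))$ as $t\to\infty$, so $r_i=1$. If both chains have this property, then $\gamma=0$ and $r_{1\&2}=1$.

*Example 1.* Given a large $\theta>0$, each $Z_i$ has density proportional to $g_i(z)f(\theta-z)$. This is $O(\theta^{-2})g_i(z)$ for $z\le\theta/2$, and its integral over $z>\theta/2$ is $O(\theta^{-4})$. The normalizing constant has exact order $\theta^{-2}$, so $Z$ is tight. Given $Z$, the increment $u$ of the sufficient chain has density proportional to $\prod_ig_i(Z_i+u)$, so it is tight too. Hence $r_1=1$. The mirror argument at $-\infty$ gives $r_2=1$, and $X_1-X_2=Z_2-Z_1$ gives $\mathcal R_{1,2}=1$.

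*Example 2.* Write $\langle u\rangle=1+|u|$. For $p>q>1$, the densities proportional to $\langle u\rangle^{-p}\langle\theta-u\rangle^{-q}$, $\theta\in\mathbf R$, form a tight family with normalizing constants of exact order $\langle\theta\rangle^{-q}$. This follows as above by splitting at $|\theta-u|=|\theta|/2$.

The tail exponent is $6$ for $f_1$, $2$ for $f_2$ and $f_3$, and $4$ for each $g_i$. Hence $(X_1,Z_2,Z_3)$ is tight given $\theta$, and $\pi(\theta)$ has exact order $\langle\theta\rangle^{-8}$. When $(X_1,Z_2,Z_3)$ lies in a fixed bounded set, the unnormalized increment densities of the two chains satisfy

$$\prod_ig_i(Z_i+u)\asymp\langle u\rangle^{-8}\langle\theta+u\rangle^{-4},\qquad\prod_if_i(X_i+u)\asymp\langle u\rangle^{-6}\langle\theta+u\rangle^{-4}.$$

Both families of increments are tight, so $r_{1\&2}=1$.

*Example 3.* Let $k$ be large, and put

$$A=[2t_k,3t_k],\qquad J=[-t_{k-1},2t_{k-1}],\qquad D=\{\mathbf u\in I_k^2:|u_1-u_2|>3t_{k-1}\}.$$

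Each of $X_1,X_2,Z_1,Z_2$ has marginal density $\lesssim f$. Outside an event of probability $O(e^{-t_{k-1}})=o(t_k^{-5})$, all four therefore lie in $J\cup\bigcup_{l\ge k}I_l$. We discard that event.

Now $\theta\in A$ exactly when all four variables lie in $I_k$, so $\pi(A)\asymp t_k^3t_k^{-8}=t_k^{-5}$. The event $\{\theta\in A,\ X\notin D\}$ has probability $O(t_{k-1}t_k^{-6})=o(t_k^{-5})$.

If $X\in D$ and $\theta\notin A$, then $3t_{k-1}<|Z_1-Z_2|\le t_k/2$. This forces $Z_1$ and $Z_2$ into a common $I_l$ with $l>k$, so the event has probability $\lesssim\sum_{l>k}t_k^{-2}t_l^{-3}=o(t_k^{-5})$.

Thus $\mathrm E\{1_A(\theta)-1_D(X)\}^2=o(\pi(A))$, and by symmetry the same holds with $Z$ in place of $X$. Hence $\mathcal E(1_A)=o(\mathrm V(1_A))$, which gives $\gamma=0$ and $r_{1\&2}=1$. ∎
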